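\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Adaptive Splitting\\ in Nested Barycentric Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case generalization gap of a large-margin nested barycentric classifier whose split points are chosen from the data. Our upper and lower bounds agree up to absolute constants, simultaneously in the dimension $d$, the depth $q$, the margin $\gamma$ and the sample size $n$. For fixed $d$ and $\gamma$ the gap is of order $\sqrt{d^q/n}$, although the system may have order $(d+1)^q$ split points. A pruning step lowers it to $\sqrt{(d-1)^q/n}$ for $d\ge3$ and to $\sqrt{q/n}$ in the plane, and no learning rule can do better. These rates improve polynomially on the hybrid compression bound. They also rule out the bound, logarithmic in $q$, that was stated for adaptive splitting, and we show that this bound fails for the greedy algorithm itself.
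\end{abstract}

\section{Introduction}

Margin bounds do not depend on the number of features, provided that the features are fixed before the data is seen. When the features are fitted to the sample, the usual remedy is to pay for every parameter of the feature map, as if there were no margin.

This issue arises in the nested barycentric coordinate system of Gottlieb, Kaufman, Kontorovich, Nivasch and Pele \cite{GKKNP}. A simplex in $\R^d$ is split recursively at interior points, each example is represented by its barycentric coordinates in its cell, and an SVM is trained on the result. The most accurate variant in their experiments splits greedily at sample points. They give two guarantees for a classifier with margin $\gamma$, $q$ stages and $k$ split points. Their Theorem~4 bounds the gap between the true error and the empirical margin error by
\begin{equation}\label{eq:claimed}
O\Bigl(1/(\gamma\sqrt{n-k})+\sqrt{\log(q/\delta)/(n-k)}\Bigr)
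\end{equation}
with probability $1-\delta$, so that adaptivity would be almost free. The hybrid compression bound from which it is deduced (their Corollary~2) has a further term of order $\sqrt{k\log(n/k)/n}$. Since $k$ can be exponential in $q$, the two guarantees are far apart.

\paragraph{Our contribution.}
We find the true rate, which in general is neither of these. Let $m=\gamma^{-2}$, and let $K=(d+1)^{q-1}$, which is the largest possible number of split points up to a factor of $3/2$. The gap has the form $\sqrt{D/n}$, where for fixed $d$ and $m\le K$ the capacity $D$ is as follows (decimal exponents are rounded).

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=2$ & $d=3$ & $d\ge3$, fixed $\gamma$\\
\midrule
Hybrid compression \cite{GKKNP} & $K\log(n/K)$ & $K\log(n/K)$ & $(d+1)^q\log(n/K)$\\
Without pruning (tight) & $m^{0.37}K^{0.63}$ & $m^{0.21}K^{0.79}$ & $d^{\,q}$\\
After pruning (optimal) & $m\log(2+K/m)$ & $\sqrt{mK}$ & $(d-1)^q$\\
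\bottomrule
\end{tabular}
\end{center}

We first show that a large-margin classifier can be pruned to the size given in the last row while keeping half of its margin (Section~\ref{sec:prune}). Together with a new bound on the VC-dimension of nested systems (Appendix~\ref{sec:vc}), this gives our upper bounds (Theorem~\ref{thm:upper}). We then prove lower bounds that match them up to absolute constants, with the dependence on $d$ included (Theorem~\ref{thm:lower}). Both theorems cover arbitrary split points as well as split points taken from the sample. Finally, we give a distribution on which the greedy algorithm of \cite{GKKNP} violates \eqref{eq:claimed} (Theorem~\ref{thm:greedy}). The bound in \cite{GKKNP} for the data-independent subdivision is not affected.

\subsection{Related Work}

\paragraph{Sample compression.}
Hanneke and Kontorovich \cite{HK} proved that the rate $\sqrt{k\log(n/k)/n}$ is tight for the worst compression scheme of size $k$. Their reconstruction map is designed for that purpose, so their result says nothing about a given geometric scheme. We borrow their idea of letting one sample point in each block encode about $\log(n/k)$ labels. The conditioning step in our upper bound is the hybrid compression argument of \cite{GKKNP}.

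\paragraph{Margins with learned features.}
Srebro and Ben-David \cite{SB} bound the capacity of an SVM with a learned kernel, up to logarithms, by $\gamma^{-2}$ plus the pseudodimension of the kernel family. This bound and the hybrid bound are both additive: the margin does not reduce the cost of choosing the features. In our bounds it does. Discarding small weights to lower the dimension is a familiar device; see, for example, \cite{KPL}. Here the difficulty is that vertices of weight zero still shape the features of the other vertices.

\paragraph{Capacity of trees.}
Leboeuf, LeBlanc and Marchand \cite{LLM} bound the VC-dimension of axis-parallel decision trees with $k$ nodes by $O(k\log(kd))$. Counting sign patterns of polynomials in all the parameters at once, as in Goldberg and Jerrum \cite{GJ}, also produces a factor $\log k$. We avoid this factor by combining their method with a centroid decomposition of the tree.

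\section{Nested systems and their capacity}\label{sec:setup}

Here we recall the embedding (Section~\ref{sec:emb}) and define the quantities that appear in our bounds (Section~\ref{sec:param}). Throughout, $d\ge2$, $q\ge2$, $0<\gamma\le1/6$ and $b=d+1$. Logarithms are to base $2$, and implied constants are absolute, unless stated otherwise.

\subsection{The embedding}\label{sec:emb}

Fix a $d$-simplex $S$. To \emph{split} a simplex at an interior point $z$ is to divide it into $b$ children, each obtained by replacing one vertex with $z$. A \emph{nested system} is a finite tree of simplices, called \emph{cells}, grown from $S$ by splits. The root has depth $0$. The \emph{uniform subdivision} splits every cell at its barycenter.

For a vertex $v$ and $x\in S$, let $\phi_v(x)$ be the barycentric coordinate of $x$ at $v$ in a leaf containing $x$, or $0$ if $v$ is not a vertex of that leaf. The $\phi_v$ are continuous and nonnegative, and they sum to $1$. A weight vector $w$ defines the classifier $f=\sum_v w_v\phi_v$. Proper faces of cells are never subdivided, so $f$ is affine on each of them.

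Suppose that a leaf $\sigma$ is split at $z$, and write $x_a,z_a$ for barycentric coordinates in $\sigma$. For $x\in\sigma$ the new features are
\begin{equation}\label{eq:split}
\phi_z(x)=\min_a x_a/z_a,\qquad \phi_a(x)=x_a-z_a\phi_z(x).
\end{equation}
Indeed, these coefficients express $x$ as a convex combination that omits one old vertex. In particular, a split never increases an existing feature. If $\ell$ is the affine function interpolating the weights of the vertices of $\sigma$, then on $\sigma$
\begin{equation}\label{eq:tent}
f(x)=\ell(x)+(w_z-\ell(z))\min_a x_a/z_a .
\end{equation}

\subsection{Errors and capacities}\label{sec:param}

A sample consists of $n$ independent draws from a distribution $P$ on $S\times\{\pm1\}$, and $\hat P$ is its empirical measure. Put
\[
R(f)=P(yf(x)\le0),\qquad \hat R_\gamma(f)=\hat P(yf(x)<\gamma).
\]
Let $\F$ be the set of classifiers with $\|w\|_2\le1$ on nested systems of depth at most $q$. In the \emph{free model} the split points are arbitrary. In the \emph{sample model} they must be sample points, so $\F$ is random.

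Recall that $m=\gamma^{-2}$ and $K=b^{q-1}$. For $i\in\{1,2\}$ define
\begin{equation}\label{eq:D}
\theta_i=\log_b(b-i),\qquad
D_i=\min\bigl\{K,\ \min(m,d)^i\,m^{1-\theta_i}K^{\theta_i}\bigr\},
\end{equation}
except that in the \emph{planar case} $d=i=2$ we set $D_2=\min\{K,\ m\log(2+K/m)\}$. Note that $K^{\theta_i}=(b-i)^{q-1}$ and $D_i\ge d-1$. Finally, let
\[
\Lambda_i=\begin{cases} d&\text{in the free model,}\\
\min\{d,\ \log(2+n/D_i)\}&\text{in the sample model.}\end{cases}
\]
We will see that $D_i$ counts the splits that matter, and that $\Lambda_i$ is the cost of each.

\section{Pruning a large-margin classifier}\label{sec:prune}

In this section we show which splits of a classifier can be undone. Let $f\in\F$ be defined on a system $B$. Call a vertex \emph{heavy} if $|w_v|\ge\gamma/2$. Call a cell \emph{$i$-active} if it has at least $i$ heavy vertices, or if it or one of its descendants is split at a heavy vertex.

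The parent of an $i$-active cell is $i$-active, because a child has only one vertex that its parent lacks, namely the split point. Keeping only the splits of $i$-active cells therefore gives a nested system $B_i$. Let $f_i$ be the classifier on $B_i$ that keeps the heavy weights and sets the others to zero.

\begin{theorem}\label{thm:prune}
The classifiers $f_1,f_2$ satisfy the following:
\begin{enumerate}
\item $|f-f_1|<\gamma/2$ everywhere, and $yf(x)\ge\gamma$ implies $yf_2(x)>\gamma/2$.
\item $B_i$ has $O(D_i)$ splits. Outside the planar case, $O(D_i(b-i)^{-l})$ of its split cells have depth $q-1-l$, for each $l\ge0$.
\end{enumerate}
\end{theorem}

To prove the theorem we first count the active cells. There are at most $M=4m$ heavy vertices. Put $s=\min(M,b)$ and $\theta=\theta_i$.

\begin{lemma}\label{lem:count}
The number of $i$-active cells of depth $j$ is at most
\[
A_j=\min\{b^j,\ 8s^iM^{1-\theta}(b-i)^j\}.
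\]
\end{lemma}

\begin{proof}
Each heavy split point is interior to at most one cell of depth $j$. So the second condition in the definition accounts for at most $\min(M,b^j)\le M^{1-\theta}(b-i)^j$ cells.

Every other active cell has a set $I$ of $i$ heavy vertices. A cell having $I$ among its vertices passes $I$ on to at most $b-i$ children. Hence the sets $I$ consisting of vertices of $S$ account for at most $s^i(b-i)^j$ cells.

For any other $I$, the youngest vertex $z$ of $I$ splits a cell of some depth $e<j$. The rest of $I$ consists of heavy vertices of that cell, so given $z$ there are at most $s^{i-1}$ choices of $I$. Each occurs in at most $b(b-i)^{j-e-1}\le3(b-i)^{j-e}$ cells of depth $j$. Let $m_e$ be the number of cells of depth $e$ that are split at a heavy vertex. It now suffices to show that
\[
\sum_e m_e(b-i)^{-e}\le 2sM^{1-\theta}.
\]
We have $m_e\le b^e$ and $\sum_e m_e\le M$. If $M\le b$, the sum is at most $M=s$. If $M>b$, the terms with $b^e\le M$ contribute at most
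\[
\sum_{b^e\le M}b^{e(1-\theta)}\le M^{1-\theta}\sum_{l\ge0}(1-i/b)^l\le bM^{1-\theta},
\]
and the remaining terms contribute at most $M\cdot M^{-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Let $g$ be the classifier on $B$ obtained by setting the non-heavy weights to zero. Since $\sum_v\phi_v=1$, we have $|f-g|<\gamma/2$. On a leaf of $B_i$ that is also a leaf of $B$, we have $f_i=g$.

Any other leaf $\sigma$ of $B_i$ is not $i$-active, so it has no heavy vertex in its interior. If none of its own vertices is heavy, then $f_i=g=0$ on $\sigma$. This proves that $f_1=g$. Otherwise $i=2$ and $\sigma$ has exactly one heavy vertex $v$. On $\sigma$ we then have $g(x)=w_v\phi_v(x)$ and $f_2(x)=w_vx_v$, where $x_v\ge\phi_v(x)\ge0$ by \eqref{eq:split}. Thus $yg(x)>\gamma/2$ implies $yf_2(x)>\gamma/2$, and the first item follows.

Outside the planar case, we have $A_{q-1}=O(D_i)$ and $A_{j+1}\ge(b-i)A_j\ge2A_j$, which gives the second item. In the planar case, $\sum_{j<q}A_j=\sum_{j<q}\min(3^j,72M)=O(D_2)$.
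\end{proof}

\section{Generalization bounds}\label{sec:upper}

We use $f_1$ only to analyze $f$. The classifier $f_2$ is meant to replace $f$: after training with any splitting strategy, the learner prunes the tree and outputs $f_2$.

\begin{theorem}\label{thm:upper}
In both models, for every $P$, with probability at least $1-\delta$ all $f\in\F$ satisfy
\begin{align}
R(f)&\le\hat R_\gamma(f)+O\Bigl(\sqrt{(\Lambda_1D_1+\log(2/\delta))/n}\Bigr),\label{eq:up1}\\
R(f_2)&\le\hat R_\gamma(f)+O\Bigl(\sqrt{(\Lambda_2D_2+\log(2/\delta))/n}\Bigr).\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
Let $E_i=\{(x,y):yf_i(x)<\gamma/2\}$. By Theorem~\ref{thm:prune},
\[
R(f)\le P(E_1),\qquad R(f_2)\le P(E_2),\qquad \hat P(E_i)\le\hat R_\gamma(f).
\]
So it suffices to bound $P(E_i)-\hat P(E_i)$. We use the standard fact \cite[Chapter~4]{AB} that, over a fixed class of events of VC-dimension $V$, with probability at least $1-\delta$,
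\begin{equation}\label{eq:vc}
\sup_E|P(E)-\hat P(E)|=O\Bigl(\sqrt{(V+\log(2/\delta))/n}\Bigr).
\end{equation}

Since $\sum_v\phi_v=1$, each half $y=\pm1$ of $E_i$ is the positive set of a classifier on $B_i$. By Theorem~\ref{thm:prune}, $B_i$ has $O(D_i)$ split cells, of which $O(D_i/d)$ have depth at most $q-2$. Only the latter can have a split child. By Theorem~\ref{thm:vc} in the appendix, and since $D_i\ge d-1$, the events $E_i$ form a class of VC-dimension $O(dD_i)$. This proves the theorem with $d$ in place of $\Lambda_i$, in both models.

It remains to obtain the factor $\log(2+n/D_i)$ in the sample model, and we may assume that $d\ge3$. Choose $A=\Theta(D_i)$ so that $B_i$ always has at most $2^{-l}A$ split cells of depth $q-1-l$. We may assume that $n\ge4A$, as the claim is otherwise trivial. The system $B_i$ is determined by listing, for each depth, the set of indices of the sample points used at that depth. The logarithm of the number of such lists is at most
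\[
\sum_{l\ge0}2^{-l}A\log(2^len/A)=O(D_i\log(2+n/D_i)).
\]
Fix a list and condition on the at most $2A$ examples that it names. If they define a system, the classifiers on it form a fixed linear space of dimension at most $2A+b$. The corresponding events have VC-dimension $O(D_i)$. Apply \eqref{eq:vc} to the other examples, of which there are at least $n/2$, and take a union bound over the lists. Restoring the named examples changes $\hat P$ by at most $2A/n=O(\sqrt{D_i/n})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that both bounds of Theorem~\ref{thm:upper} are tight.

\begin{theorem}\label{thm:lower}
In both models, for every $n\ge1$, the following hold:
\begin{enumerate}
\item For some $P$,
\[
\E\sup_{f\in\F}\bigl(R(f)-\hat R_\gamma(f)\bigr)=\Omega\bigl(\min\{1,\sqrt{\Lambda_1D_1/n}\}\bigr).
\]
\item For some $P$ whose labels are fair coins independent of $x$,
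\[
\E\min_{f\in\F}\hat R_\gamma(f)\le\tfrac12-\Omega\bigl(\min\{1,\sqrt{\Lambda_2D_2/n}\}\bigr).
\]
\end{enumerate}
\end{theorem}

In the second item every function has true error at least $1/2$. Hence \eqref{eq:up2} cannot be improved by replacing $f_2$ with the output of any other learning rule.

The proof starts by placing the available weight near the root. In this section let
\[
M=\lfloor m/17\rfloor\ge2,\qquad s=\min(M,b),\qquad
J=\min\{q-1,\ \max(0,\lfloor\log_bM\rfloor-1)\}.
\]
If $J=0$, we \emph{mark} $s$ vertices of $S$. If $J\ge1$, we mark all vertices of the uniform subdivision of depth $J$; there are at most $b^{J+1}\le M$ of these. In either case every cell of depth $J$ has $s$ marked vertices. If $J<q-1$, then $M/b^2\le b^J\le M$.

Fix $i\in\{1,2\}$. Call a cell of the uniform subdivision \emph{good} if it has at least $i$ marked vertices, and let $a_j$ be the number of good cells of depth $j$. Ancestors of good cells are good. We have $a_j=b^j$ for $j\le J$, and $a_{j+1}\ge(b-i)a_j$ for all $j$.

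\begin{lemma}\label{lem:good}
Outside the planar case, $a_{q-1}=\Omega(D_i)$. In the planar case, $3^J(q-J)=\Omega(D_2)$.
\end{lemma}

\begin{proof}
If $J=q-1$, both quantities equal $K$, so suppose that $J<q-1$. The planar claim follows from $3^J=\Theta(m)$ and $q-J=1+\log_3(K/3^J)$.

For the other claim, pick a uniformly random cell of depth $q-1$, and let $W$ be the number of $i$-sets of its marked vertices. Below depth $J$, each step of the path to this cell replaces a uniformly random vertex with an unmarked one. So the expected number of surviving marked $l$-sets is
\[
\mu_l=\binom sl(1-l/b)^{q-1-J}.
\]
Using $1-l/b\le(1-i/b)^{l/i}$ for $l\ge i$, we get
\[
\E W^2=\begin{cases}\mu_1+2\mu_2\le\mu_1+\mu_1^2& (i=1),\\
\mu_2+6\mu_3+6\mu_4\le\mu_2+3\mu_2^{3/2}+\mu_2^2& (i=2).\end{cases}
\]
Therefore $a_{q-1}/K=\Pr(W>0)\ge\mu_i^2/\E W^2\ge\min(1,\mu_i)/5$. Finally, $b^{1-\theta_i}=b/(b-i)\le3$ and $b^J\ge M/b^2$, so
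\[
K\mu_i=\binom si\,(b^J)^{1-\theta_i}K^{\theta_i}\ge\frac{s^i}{36}M^{1-\theta_i}K^{\theta_i}.\qedhere
\]
\end{proof}

Next we use vertices of negligible weight to switch the value of the classifier at many points. A \emph{gadget} consists of $r$ \emph{test points} and $2^r$ \emph{candidate} split points, all interior to one leaf of a fixed system called the \emph{skeleton}. The skeleton points \emph{above} a gadget are the split points of the proper ancestors of that leaf.

\begin{lemma}\label{lem:gadget}
There is an absolute constant $c_0\in(0,1]$ such that, for all integers $1\le t\le\lceil c_0D_i\rceil$ and $1\le r\le d-1$, there are a skeleton, $t$ gadgets whose points are all distinct, and a vertex $u_0$ of $S$, with the following properties:
\begin{enumerate}
\item The split points of the skeleton have integer heights $h\ge1$, distinct along every path from the root, and at most $2^{2-h}t$ of them have height $h$.
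\item Select any gadgets, and any subset $T$ of their test points. Then some classifier $f$ of depth at most $q$ with $\|w\|_2\le1$ has $f\ge\gamma$ at $u_0$ and at the selected test points outside $T$. On $T$ it has $f<0$ if $i=1$, and $f\le-\gamma$ if $i=2$. Its split points are one candidate from each selected gadget and the skeleton points above these gadgets.
\end{enumerate}
\end{lemma}

\begin{proof}
We first exclude the planar case. By Lemma~\ref{lem:good}, for small enough $c_0$ there is a least $j\le q-1$ with $a_j\ge2t-1$. The skeleton splits the good cells of depth less than $j$ at their barycenters. The split point of a cell of depth $j-h$ gets height $h$. Since $a_{j-h}\le2^{1-h}a_{j-1}$, the first property holds.

Unmarked skeleton vertices get weight $0$. If $i=1$, all marked vertices get weight $4\gamma$, and we choose any $t$ good cells of depth $j$. If $i=2$, marked vertices get weights $\pm4\gamma$. With random signs, a good cell receives both signs with probability at least $1/2$. So for some choice of signs there are $t$ good cells of depth $j$ with both signs, and we choose these. After negating all signs if necessary, a marked vertex $u_0$ of $S$ has weight $4\gamma$. Every candidate that is used will get weight $-\eps$, where $\eps=(17t)^{-1/2}$. Then $\|w\|_2^2\le16\gamma^2M+1/17\le1$.

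Each chosen cell holds one gadget. Name its vertices $u,v,1,\dots,d-1$ so that $w_u=4\gamma$, and so that $w_v=-4\gamma$ if $i=2$. For a small $\eta>0$, we specify points by their barycentric coordinates, with $u$ taking the remainder:
\begin{itemize}
\item For $1\le l\le r$, the test point $p_l$ has coordinate $\eta^2$ at $l$ and $\eta$ at the other numbered vertices. At $v$ it has $2\eta$ if $i=1$, and $1/3$ if $i=2$.
\item For $I\subseteq\{1,\dots,r\}$, the candidate $z_I$ has coordinate $\eta^2$ at the vertices in $I$, and $\eta$ at $v$ and at the other numbered vertices.
\end{itemize}
Let $\alpha=1$ if $i=1$, and $\alpha=2/3$ if $i=2$. Split the cell at $z_I$ and let $\eta\to0$. By \eqref{eq:split}, $\phi_{z_I}(p_l)\to\alpha\one\{l\in I\}$. By \eqref{eq:tent},
\[
f(p_l)\to4\gamma(2\alpha-1)-(4\gamma+\eps)\,\alpha\,\one\{l\in I\}.
\]
For $i=1$ the two limits are $4\gamma$ and $-\eps$. For $i=2$ they are $4\gamma/3$ and $-(4\gamma+2\eps)/3$. So the second property holds for small $\eta$.

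In the planar case $r=1$, and we put up to $q-J$ gadgets in one cell. Build the skeleton and the signs as above, with $t_0=\lceil t/(q-J)\rceil$ in place of $t$. For small $c_0$, Lemma~\ref{lem:good} gives $2t_0-1\le3^J$. Hence $j\le J$, and the first property holds because the counts of good cells triple up to depth $J$.

In a chosen triangle $uvo$, with $w_u=4\gamma=-w_v$, use homogeneous coordinates $(x_u:x_v:x_o)$. For $1\le l\le q-J$, the $l$-th gadget has test point and candidates
\[
p_l=(8^l:8^l:1),\qquad z_l^+=(8^l/4:8^l:1),\qquad z_l^-=(8^l:8^l/4:1).
\]
These candidates get weight $0$. If $z$ is a candidate of an earlier gadget, then $z_l^\pm$ is interior to the triangle $uvz$. So any choice of at most one candidate per gadget gives a legal sequence of splits, of total depth at most $q$. If $z_l^+$ is used, then $p_l$ lies on the edge $uz_l^+$, and its coefficient at $u$ is $\frac34 8^l/(2\cdot8^l+1)>1/4$. Thus $f(p_l)>\gamma$, regardless of later splits. Symmetrically, using $z_l^-$ gives $f(p_l)<-\gamma$.
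\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove item $i$ for $i=1,2$. Let $X$ be a sum of independent centered variables bounded by $1$, with variance $V\ge1/4$. Then $\E X^4\le V+3V^2\le7V^2$, so H\"older's inequality gives
\begin{equation}\label{eq:anti}
2\,\E\max(X,0)=\E|X|\ge\sqrt{V/7}.
\end{equation}
Let $\nu_0$ be a large absolute constant. If $n<\nu_0$, put all the mass at a vertex $u$ of $S$, with fair labels, and take $f=\pm\phi_u$ according to the majority label. The expected gap is $\Omega(n^{-1/2})=\Omega(1)$, which proves both items. Assume from now on that $n\ge\nu_0$.

Consider the sample model. Apply Lemma~\ref{lem:gadget} with
\[
t=\min\{\lceil c_0D_i\rceil,\lfloor n/\nu_0\rfloor\},\qquad \nu=n/t,\qquad
r=\min\{d-1,\lfloor\tfrac18\log\nu\rfloor\}.
\]
There are $N=rt\le n$ test points, and each gets mass $1/(2N)$. Each candidate gets mass $\nu^{1/4}/n$, and each skeleton point of height $h$ gets mass $h\nu^{1/4}/n$. We call these last two kinds of points \emph{helpers}. Their total mass is at most $(2^r+8)\nu^{-3/4}=O(\nu^{-5/8})$, which is less than $1/2$. The remaining mass goes to $u_0$.

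Select those gadgets for which all candidates, and all skeleton points above, occur in the sample. Even if one draw is disregarded, a given gadget fails this test with probability at most
\[
2^re^{-\nu^{1/4}/2}+\sum_{h\ge1}e^{-h\nu^{1/4}/2}=O(1/\nu).
\]
Let $U$ consist of the helpers and the test points of unselected gadgets. It follows that
\begin{equation}\label{eq:waste}
\E[P(U)+\hat P(U)]=O(\nu^{-5/8}),
\end{equation}
where for $\hat P(U)$ we condition on each draw in turn.

For $i=1$, all labels are $+1$. Let $T$ consist of the selected test points with $\hat P(p)<P(p)$. The classifier of Lemma~\ref{lem:gadget} lies in $\F$, and summing over all test points,
\[
R(f)-\hat R_\gamma(f)\ge\sum_p\max\{P(p)-\hat P(p),0\}-P(U)-\hat P(U).
\]
For $i=2$, all labels are fair coins. Let $Y_p$ be the sum of the labels observed at $p$, and let $T$ consist of the selected test points with $Y_p<0$. Then
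\[
\hat R_\gamma(f)\le\Bigl[\hat P(u_0,-1)+\sum_p\frac{\hat P(p)}2\Bigr]-\sum_p\frac{|Y_p|}{2n}+\hat P(U),
\]
and the bracket has expectation at most $1/2$.

Both $n(P(p)-\hat P(p))$ and $Y_p$ have variance at least $n/(4N)$. By \eqref{eq:anti} and \eqref{eq:waste}, the expected gain in either case is
\[
\Omega(\sqrt{r/\nu})-O(\nu^{-5/8})=\Omega(\sqrt{rt/n}),
\]
provided that $\nu_0$ is large enough. If $t=\lfloor n/\nu_0\rfloor$, this is $\Omega(1)$. Otherwise $t=\Theta(D_i)$ and $r=\Omega(\Lambda_i)$, as required.

In the free model no helpers are needed, and all gadgets are selected. Take $t=\lceil c_0D_i\rceil$ and $r=d-1$. Give mass $1/(2N)$ to each of $N=\min(rt,n)$ test points, and the rest to $u_0$. The same computation yields a gain of $\Omega(\sqrt{N/n})$.
\end{proof}

The same arguments handle a budget on the number of split points.

\begin{corollary}
Fix $d$, and restrict $\F$ to systems with at most $k\ge1$ splits. Then Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\min(k,D_i)$ in place of $\Lambda_iD_i$, with constants depending on $d$.
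\end{corollary}

\begin{proof}
The system $B_i$ now has $O(\min(k,D_i))$ splits, so Theorem~\ref{thm:vc} gives the upper bounds. The construction with $t$ gadgets uses at most $5t$ splits, so for the lower bounds we also cap $t$ at $\lfloor k/5\rfloor$. For $k<5$, the single-atom example gives $\Omega(n^{-1/2})$.
\end{proof}

\section{The greedy splitting strategy}\label{sec:greedy}

Theorem~\ref{thm:lower} rules out \eqref{eq:claimed} as a uniform bound. One might still hope that it holds for the particular strategy of \cite{GKKNP}. We show that it does not.

We make that strategy precise as follows. At each of $q$ stages, train a soft SVM on the current features. In each leaf whose interior contains misclassified sample points, compute their mean, and split at the interior sample point nearest to it. At the end, train once more and normalize $w$ to unit length. The SVM minimizes
\[
\tfrac12\|w\|_2^2+C\sum_{l=1}^n\max\{0,1-y_l\,w\cdot\phi(x_l)\}.
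\]
The bound \eqref{eq:claimed} places no condition on $C$, and we take $C=1/n$.

\begin{theorem}\label{thm:greedy}
Fix $d\ge3$ and $q\ge2$. There are distributions $P_n$ for which the output $f$ of the greedy algorithm satisfies
\[
\liminf_{n\to\infty}\sqrt n\;\E\bigl[R(f)-\hat R_{1/10}(f)\bigr]\ge\sqrt{\frac{(d-1)^{q-1}}{48\pi}}.
\]
\end{theorem}

Integrating \eqref{eq:claimed} over $\delta$ would bound the left side by $O(\sqrt{\log q})$. So \eqref{eq:claimed} fails for $d=3$ and large $q$, and also for $q=2$ and large $d$.

\begin{proof}
In this proof, asymptotic notation refers to $n\to\infty$ with $d$ and $q$ fixed.

\emph{The distribution.} Let $u,v$ be two vertices of $S$, and let $\Delta$ be the face spanned by the other $d-1$. For $\xi\in(0,1)$ and $e\in\Delta$, define the point of \emph{order} $l$
\[
[\xi,e,l]=(1-n^{-l})\bigl(\xi u+(1-\xi)v\bigr)+n^{-l}e .
\]
Take the uniform subdivision of $\Delta$ to depth $q-1$. It has $t=(d-1)^{q-1}$ leaves. Write $e_\tau$ for the barycenter of its cell $\tau$. To a cell $\tau$ of depth $j\le q-2$ attach the atom $s_\tau=[\frac34+\frac{j}{100q},e_\tau,j+1]$. To a leaf $\tau$ attach four atoms:
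\[
p_\tau=[0.6,e_\tau,q+1],\quad p'_\tau=[0.9,e_\tau,q+3],\quad
z_\tau=[0.7,e_\tau,q+2],\quad z'_\tau=[0.8,e_\tau,q].
\]
Each pair $(p_\tau,\pm1)$ and $(p'_\tau,\pm1)$ gets mass $1/(12t)$, so that $R(f)\ge1/6$ for every $f$. Each of the helpers $s_\tau,z_\tau,z'_\tau$ gets mass $n^{-3/4}$ and label $+1$. The pair $(u,+1)$ gets mass $1/3$, and $(v,-1)$ gets the rest.

By Chernoff bounds, with probability $1-o(1/n)$ every helper is drawn between $1$ and $2n^{1/4}$ times, and every other count is within $n^{2/3}$ of its mean. We work on this event.

\emph{The weights.} Let $\bar w=\frac1n\sum_l y_l\phi(x_l)$. The SVM objective is at least $\frac12\|w\|_2^2+1-w\cdot\bar w$, with equality on the unit ball, since $\|\phi\|_2\le1$. As $\bar w$ lies in this ball, it is the minimizer. The labels at $p_\tau$ and $p'_\tau$ nearly cancel in $\bar w$. So at every stage the normalized classifier satisfies, uniformly on $S$,
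\begin{equation}\label{eq:mean}
f=(\phi_u-\phi_v)/\sqrt2+o(1).
\end{equation}

\emph{The first $q-1$ stages.} Let the \emph{lift} of a vertex of $\Delta$ be the vertex itself, with order $0$, and let the lift of $e_\tau$ be $s_\tau$. For a cell $\tau$ of depth $j$, let $\sigma_\tau$ be the simplex spanned by $u$, $v$ and the lifts of the vertices $a$ of $\tau$. These lifts have orders $l_a\le j$.

Suppose that $l>j$ and that $e$ has positive barycentric coordinates $\beta_a$ in $\tau$. The coordinates of $[\xi,e,l]$ in $\sigma_\tau$ are then
\begin{equation}\label{eq:coords}
x_u=\xi+O(1/n),\qquad x_v=1-\xi+O(1/n),\qquad x_a=\beta_a n^{l_a-l}.
\end{equation}
Conversely, $[\xi,e,l]$ can be interior to $\sigma_\tau$ only if $e$ lies in the relative interior of $\tau$. So the atoms interior to $\sigma_\tau$ are exactly those attached to $\tau$ and its descendants.

We claim that after $j\le q-1$ stages, the leaves with atoms in their interior are the $\sigma_\tau$ with $\tau$ of depth $j$. This holds for $j=0$; suppose it holds for $j$. By \eqref{eq:mean} and \eqref{eq:coords}, $f$ is positive at all the atoms $p$ and $p'$. The misclassified points in $\sigma_\tau$ are thus the negative examples at these atoms, together with $O(n^{1/4})$ helpers. Their mean tends to $\frac34u+\frac14v$. If $j\le q-2$, the nearest interior atom is $s_\tau$. Splitting there creates the cells $\sigma_{\tau'}$ for the children $\tau'$ of $\tau$, and two cells with no interior atom. This proves the claim.

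\emph{The last stage.} Fix a leaf $\tau$. Let $N^\pm$ count the examples $(p_\tau,\pm1)$, and let $N'$ count the examples $(p'_\tau,-1)$. The mean of the misclassified points in $\sigma_\tau$ is within $O(n^{-3/4})$ of $\xi u+(1-\xi)v$, where
\[
\xi=\frac34-0.15\,\frac{N^--N'}{N^-+N'}=\frac34+o(1).
\]
So the algorithm splits at $z_\tau$ or at $z'_\tau$. It takes $z_\tau$ if $N^--N'>n^{1/3}$, and $z'_\tau$ if $N^--N'<-n^{1/3}$.

Now apply \eqref{eq:split} and \eqref{eq:coords}. Under either choice, the new feature is $O(1/n)$ at $p'_\tau$, so $f(p'_\tau)\to0.8/\sqrt2$. If $z'_\tau$ is chosen, it is also $O(1/n)$ at $p_\tau$, so $f(p_\tau)\to0.2/\sqrt2$. If $z_\tau$ is chosen, then $(\phi_{z_\tau},\phi_u,\phi_v)\to(6/7,0,1/7)$ at $p_\tau$, so $f(p_\tau)\to-1/(7\sqrt2)$. All three limits exceed $1/10$ in absolute value. The number of margin errors at $p_\tau$ and $p'_\tau$ is therefore
\[
N^-+N'-(N^--N^+)\,\one\{z_\tau\text{ is chosen}\}.
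\]

Summed over $\tau$, the terms $N^-+N'$ have expectation $n/6$. After division by $\sqrt{n/(6t)}$, the pair $(N^--N^+,\,N^--N')$ has unit variances and converges in law to a pair $(G,G')$ of standard normal variables with correlation $1/2$. Bounded second moments give uniform integrability, and $\E[G\one\{G'>0\}]=1/(2\sqrt{2\pi})$. There are no margin errors at $u$ or $v$, and $O(n^{1/4})$ at the helpers. Hence
\[
\E\hat R_{1/10}(f)\le\frac16-\frac tn\sqrt{\frac n{6t}}\cdot\frac1{2\sqrt{2\pi}}+o(n^{-1/2})
=\frac16-\sqrt{\frac t{48\pi n}}+o(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Discussion and future work}

We determined how much of the cost of adaptive splitting a margin can absorb. For shallow systems it absorbs essentially none: if $q\le d$, then $D_1$ and $D_2$ are both $\Theta(K)$. For deep systems the saving is polynomial in $K$. In the plane, pruning leaves only $O(q/\gamma^2)$ of a possible $\Theta(3^q)$ splits.

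Our lower bounds use atoms very close to the faces of cells, and it would be interesting to find the exponents for the uniform distribution on $S$. We also leave open the exact worst-case gap of the greedy strategy, and its dependence on the regularization parameter.

\appendix

\section{The VC-dimension of nested systems}\label{sec:vc}

Here we prove the bound used in Theorem~\ref{thm:upper}. It involves no restriction on the depth or on the weights. Call a split cell \emph{inner} if one of its children is split, and \emph{terminal} otherwise.

\begin{theorem}\label{thm:vc}
Let $f$ range over all classifiers on nested systems with at most $k$ split cells, of which at most $k'$ are inner. The sets $\{f>0\}$ form a class of VC-dimension $O(dk+d(k'+1)\log d)$.
\end{theorem}

We use Warren's theorem in the form due to Pollack and Roy; see \cite[Theorem~6.2.1]{Mat}. It implies that $r$ real polynomials of degree at most $D$ in $p\ge2$ variables have at most $(50Dr)^p$ sign vectors in $\{-,0,+\}^r$. We also use the inequality
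\begin{equation}\label{eq:lin}
A\log(N+1)\le\eps N+A\log(2A/\eps)\qquad(A\ge1,\ 0<\eps\le1,\ N\ge0),
\end{equation}
which follows from $\log(N+1)\le\log a+2N/a$ with $a=2A/\eps$.

\begin{proof}
Suppose that $N$ points are shattered, and fix $2^N$ classifiers that witness this. Subtract a small constant from each classifier, and then perturb the points. We may thus assume that no classifier vanishes at a point, and that no point lies on the boundary of a cell.

We describe each of the $2^N$ labelings with $3N/8+O(dk+d(k'+1)\log d)$ bits, which proves the theorem. Each part of the description is an index into a list that is determined by the points and by the earlier parts. The first part is the shape of the tree, at one bit per cell, or at most $bk+1$ bits.

\emph{Cutting the tree.} Let $L=b^4$. A \emph{piece} is a connected set of nodes of the tree; at first the whole tree is one piece. While some piece $Q$ has more than $L$ nodes, we delete a centroid of $Q$, that is, a node whose removal leaves components of at most $|Q|/2$ nodes each. These components become pieces. The centroid is chosen by a fixed rule from the shape, and it is always a split cell. A point \emph{belongs} to the piece containing its leaf, and $N_Q$ denotes the number of points belonging to $Q$.

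At each cut we record the new piece of every point of $Q$. This is determined by which child of the deleted cell contains the point, if any. By Cramer's rule, it depends on the signs of $O(d^2(N_Q+1))$ determinants of degree at most $d$. Their variables are the $d(d+2)$ coordinates of the vertices and the split point of the deleted cell. By \eqref{eq:lin}, the number of bits needed is
\[
O\bigl(d^2\log(d(N_Q+1))\bigr)\le N_Q/|Q|+O(d^2\log|Q|).
\]
The sizes of the pieces to which a given point belongs at least halve at each cut. So the first terms sum to at most $2N/L\le N/8$. The cut pieces with size in $(2^jL,2^{j+1}L]$ are disjoint, so there are at most $(bk+1)/(2^jL)$ of them. Hence the second terms sum to $O(k)$. Moreover, there are $O(k/d^3)$ cuts, and so $O(k/d^2)$ final pieces whose top cell is not $S$.

\emph{Inside a final piece.} For a final piece $Q$, take as variables the coordinates and weights of the vertices of its top cell and of the split points of its inner cells. If the top cell is $S$, its coordinates are constants. The number $p_Q$ of variables satisfies
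\[
p_Q=O(d^5),\qquad \sum_Qp_Q=O(d+k+dk').
\]
Call a cell of $Q$ \emph{basic} if it is terminal, or if it is a leaf of the system whose parent is not a terminal cell of $Q$. Each point of $Q$ lies in exactly one basic cell of $Q$. The vertices and weights of every basic cell are determined by the variables.

For each basic cell, let $x_a$ denote the barycentric coordinates of $x$, and let $\ell$ be the affine interpolant of the weights. For all points $x,x'$ of $Q$ and all vertices $a$, we record the signs of
\[
x_a,\qquad \ell(x),\qquad x_a\ell(x')-x'_a\ell(x).
\]
These are $O(d^5(N_Q+1)^2)$ ratios of polynomials of degree $O(d)$. By \eqref{eq:lin}, this takes
\[
O\bigl(p_Q\log(d(N_Q+1))\bigr)\le N_Q/8+O(p_Q\log d)
\]
bits. The total over all final pieces is $N/8+O((d+k+dk')\log d)$. These signs locate every point in its basic cell, and they give its label if that cell is a leaf.

\emph{Terminal cells.} Let $\sigma$ be a terminal basic cell, split at $z$ and containing $N_\sigma$ points. By \eqref{eq:tent}, $f(x)=\ell(x)+\lambda\min_a x_a/z_a$ on $\sigma$, for some $\lambda$ whose sign we record. If $\lambda=0$, all labels are known. Otherwise, $f(x)$ has the sign of $\lambda$ whenever $\lambda\ell(x)\ge0$. At each remaining point, it has the sign of $\lambda$ exactly when
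\[
x_a/|\ell(x)|>z_a/|\lambda|\quad\text{for all vertices }a.
\]
The recorded signs determine how the remaining points are ordered by each of the $b$ ratios on the left. So we need only specify an intersection of $b$ upper sets, one in each of these known orders.

Such intersections have VC-dimension at most $b$: among any $b+1$ points, an intersection that contains a lowest point of each order contains them all. By Sauer's lemma, their number is at most
\[
\sum_{j\le b}\binom{N_\sigma}{j}\le16^b(17/16)^{N_\sigma}.
\]
Hence $N_\sigma/8+O(d)$ bits suffice for $\sigma$, and $N/8+O(dk)$ bits suffice for all terminal cells. Adding up the parts gives the claimed length.
\end{proof}

\end{document}
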